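\documentclass[12pt]{report}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\demo}{\hfill$\triangle$}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}

\title{De Groot's Problem in Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\chapter*{Abstract}

A metric has de Groot dimension at most $n$ if, among any $n+2$ points of a
closed ball of radius $r$, two are at distance at most $r$. This is the
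equal-radius version of Nagata dimension. It governs Stone's lemma for the
moving window rule, as Nagata dimension does for nearest neighbors. In 1957,
de Groot proved that a totally bounded space with this property has covering
dimension at most $n$, and asked whether total boundedness is needed.

Our main result is that de Groot's question has a positive answer for $n=2$,
in every metric space, separable or not. More generally, we prove that the
covering dimension is at most $\max\{n,2n-2\}$, even if the condition is only
assumed for a sequence of radii tending to zero.

Dimension two is the last case with a positive answer. For $n\geq3$ we
construct complete separable spaces of de Groot dimension at most $n$ and
covering dimension at least $2n+3-\lceil2\sqrt{n+3}\,\rceil>n$. The question
is therefore decided for every $n$. Our upper bound is attained for $n\leq3$
and is asymptotically sharp.

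\chapter*{List of Notations}
\begin{tabular}{ll}
$(\Omega,\rho)$ & metric space, not necessarily separable\\
$B(x,r)$, $\bar B(x,r)$ & open ball, closed ball\\
$\dim$ & Lebesgue covering dimension\\
$\sharp A$, $\overline A$, $\inte A$ & cardinality, closure and interior of $A$\\
$g(n)$ & largest covering dimension of a space\\
 & of de Groot dimension at most $n$
\end{tabular}

\chapter*{An Overview}

Stone's proof of the consistency of the nearest neighbor rule \cite{Stone}
bounds the number of sample points that can use a given point as a neighbor.
Kumari \cite{Kumari} extended this lemma, in the absence of distance ties, to
metric spaces of finite Nagata dimension; see also \cite{CKP}. For a complete
separable space, sigma-finite Nagata dimension is now known to be equivalent to
the strong Lebesgue--Besicovitch differentiation property \cite{Preiss,AQ} and
to the universal consistency of the nearest neighbor rule \cite{Pestov}.

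One of the questions in \cite{Kumari}, which goes back to Preiss, is how much
is lost when the strong differentiation property is replaced by the weak one.
The weak property involves one radius at a time. The corresponding dimension of
a metric is that of de Groot, whose finiteness implies the weak property
\cite{AQ}. For a fixed metric the two dimensions can be far apart. Kumari and
Pestov \cite{KP} pointed out that the Heisenberg group has finite de Groot
dimension, but not sigma-finite Nagata dimension.

The comparison is harder if the metric may be replaced by another one with the
same topology. By a theorem of Nagata \cite{Nagata} and Ostrand \cite{Ostrand},
the least Nagata dimension of a compatible metric is the covering dimension.
De Groot \cite{dG} had earlier characterized the dimension of separable spaces
by his own condition, using totally bounded metrics. He asked whether the
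condition alone forces $\dim\Omega\leq n$. The problem is recorded as open in
\cite[p.~231]{Engelking95} and by Banakh, Repov\v s and Zarichnyi \cite{BRZ}.
The best general bound that we know of in the literature is
$\dim\Omega\leq2n$, a consequence of Kat\v etov's inequality \cite{Katetov}.

Let $g(n)$ be the largest covering dimension of a metric space of de Groot
dimension at most $n$. Our results are the following.
\begin{enumerate}[(i)]
\item (\emph{Main result}, Theorem \ref{thm:main}.) Every metric space of
de Groot dimension at most $2$ has covering dimension at most $2$. In general,
\[ g(n)\leq\max\{n,\,2n-2\}. \]
\item (\emph{Sharpness}, Theorem \ref{thm:example}.) For $n\geq3$,
\[ g(n)\geq 2n+3-\big\lceil2\sqrt{n+3}\,\big\rceil>n. \]
\end{enumerate}
Thus de Groot's condition characterizes $\dim\Omega\leq n$ exactly when
$n\leq2$, and $g(n)/n\to2$. The first values are
\[
\begin{array}{c|ccccccc}
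n&0&1&2&3&4&5&6\\ \hline
g(n)&0&1&2&4&5\text{ or }6&7\text{ or }8&9\text{ or }10
\end{array}
\]

The difficulty in (i) is the change of scale. At each radius, the balls around
a maximal separated set form a cover of multiplicity at most $n+1$. To refine
an arbitrary open cover, we need different radii in different places, and the
multiplicity can double where two of these covers meet. We repair the overlap
with a third, much larger radius. At that radius we label small sets so that
an increasing chain of them carries at most $n+1$ labels. There are two kinds
of small sets that we cannot label. The key step shows that neither kind can
spread over a long distance, so the overlap can be steered around them.

Chapter \ref{ch:dim} gives the definitions and their relation to Stone's lemma.
Chapter \ref{ch:labels} constructs the labels, and Chapter \ref{ch:main} proves
the main result. The examples are in Chapter \ref{ch:ex}, and open questions in
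Chapter \ref{ch:future}. The classical theorems that we use are stated in the
Appendix.

\chapter{Dimension of a Metric}\label{ch:dim}

In this chapter, we define the two dimensions and state the problem. A family
of sets has \emph{multiplicity} at most $m$ if no point belongs to more than
$m$ of its members.

\section{Nagata dimension and de Groot dimension}

\begin{definition}[Nagata dimension \cite{Nagata,AQ}]
The space $(\Omega,\rho)$ has \emph{Nagata dimension} at most $n$ if for all
$x,y_1,\ldots,y_{n+2}\in\Omega$ there are $i\neq j$ with
$\rho(y_i,y_j)\leq\max\{\rho(x,y_i),\rho(x,y_j)\}$.
\end{definition}

\begin{definition}[De Groot dimension \cite{dG}]
The space $(\Omega,\rho)$ has \emph{de Groot dimension} at most $n$ if for all
$x,y_1,\ldots,y_{n+2}\in\Omega$,
\begin{equation}\label{eq:dG}
\min_{i\neq j}\rho(y_i,y_j)\leq\max_l\rho(x,y_l).
\end{equation}
\end{definition}

These are the properties $\mathsf{NP}_n$ and $\mathsf{GP}_n$ of \cite{BRZ}. The
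first implies the second, and for $n=0$ both say that $\rho$ is an ultrametric.
Call a set \emph{$r$-separated} if its distinct points are at distance at least
$r$. Inequality \eqref{eq:dG} implies the following condition for every $r>0$.
\begin{description}
\item[$(G_r)$] No open ball of radius $r$ contains an $r$-separated set of
$n+2$ points.
\end{description}

\section{Motivation}

Each of the two dimensions, plus one, is the best constant in a form of Stone's
lemma. The next proposition is essentially known: compare \cite{Kumari,CKP} for
(i), and Aldaz \cite{Aldaz} for a version of (ii) with measures.

\begin{proposition}\label{prop:stone}
\begin{enumerate}[(i)]
\item The Nagata dimension is at most $n$ if and only if, in every finite
subset of $\Omega$, each point is the unique nearest neighbor of at most $n+1$
other points.
\item The de Groot dimension is at most $n$ if and only if, for every finite
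$\Sigma\subseteq\Omega$, $x\in\Omega$ and $r>0$,
\[
\sum_{y\in\Sigma\cap\bar B(x,r)}\frac1{\sharp(\Sigma\cap\bar B(y,r))}\leq n+1.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) restates the definition. For (ii), choose a point $y$ with the largest
term. The terms of the points within distance $r$ of $y$ add up to at most $1$.
Delete these terms and repeat. The chosen points lie in $\bar B(x,r)$ and their
mutual distances exceed $r$, so there are at most $n+1$ steps. Conversely, if
\eqref{eq:dG} fails, then the sum equals $n+2$ for
$\Sigma=\{y_1,\ldots,y_{n+2}\}$ and $r=\max_l\rho(x,y_l)$.
\end{proof}

\begin{description}
\item[Statement of problem (de Groot).] For which $n$ does every metric space
of de Groot dimension at most $n$ have covering dimension at most $n$?
\end{description}

By Theorem \ref{thm:NO} and Proposition \ref{prop:stone}, this asks whether a
constant in Stone's lemma for moving windows can always be achieved for nearest
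neighbors, after a change to a compatible metric.

\chapter{Labels at a Single Scale}\label{ch:labels}

Here we work with one radius. Throughout the chapter, $n\geq1$,
\[ k=\max\{n-2,0\}, \]
and $r>0$ is a radius for which $(G_r)$ holds.

\section{Patterns}

Fix a maximal $r$-separated set $N\subseteq\Omega$ and a well-ordering of $N$.
The \emph{pattern} of $x\in\Omega$ is
\[ P(x)=\{v\in N:\rho(x,v)<r\}. \]
It is non-empty by maximality, and it has at most $n+1$ elements by $(G_r)$.
For all $x'$ near enough to $x$ we have $P(x')\supseteq P(x)$. Put
$\lambda(x)=\max P(x)$.

We take derived sets in the manner of Cantor and Bendixson. Let
$\Omega_0=\Omega$, and let $\Omega_{i+1}$ be the set of points of $\Omega_i$ at
which the restriction of $\lambda$ to $\Omega_i$ is not locally constant. These
sets are closed. The \emph{depth} of $x$ is the largest $i\leq k$ with
$x\in\Omega_i$, and
\[ Y=\Omega_k. \]
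In the principal case $n=2$, we simply have $Y=\Omega$.

\begin{lemma}\label{lem:above}
If $x\in\Omega_i$, then every neighborhood of $x$ contains a point whose pattern
includes $P(x)$ and $i$ further elements greater than $\lambda(x)$. In
particular, $\sharp P(x)\leq3$ for $x\in Y$.
\end{lemma}

\begin{proof}
The case $i=0$ is trivial. Let $x\in\Omega_{i+1}$ and let $O$ be an open
neighborhood of $x$. There is $x'\in O\cap\Omega_i$ with $P(x')\supseteq P(x)$
and $\lambda(x')\neq\lambda(x)$. Then $\lambda(x')>\lambda(x)$, and we apply the
induction hypothesis to $x'$ and $O$. For $x\in Y$ we get
$\sharp P(x)\leq n+1-k\leq3$.
\end{proof}

\begin{lemma}\label{lem:triple}
Let $x\in Y$ and $\sharp P(x)=3$. There is a set $T(x)\subseteq N$ of $n+1$
elements, the three smallest of which form $P(x)$, such that $P(y)$ meets $T(x)$
whenever $\rho(x,y)<r/2$.
\end{lemma}

\begin{proof}
Here $n\geq2$, so $k+3=n+1$. Take $x^*\in B(x,r/2)$ as in Lemma \ref{lem:above},
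and put $T(x)=P(x^*)$. If $\rho(x,y)<r/2$ and $P(y)$ misses $T(x)$, then
$T(x)\cup\{y\}$ is an $r$-separated set of $n+2$ points in $B(x^*,r)$. This
contradicts $(G_r)$.
\end{proof}

\section{Clusters}

The space $Y$ may be totally disconnected, so we need a substitute for small
connected sets. For $O\subseteq Y$ write $P(O)=\bigcup_{x\in O}P(x)$. Given
$x\in Y$, consider the open neighborhoods $O$ of $x$ in $Y$ on which all
patterns contain $P(x)$. Let $L(x)$ be one of them for which the cardinality of
$P(O)$ is least. For every finite $F\subseteq N$ and every neighborhood $O$ of
$x$ in $Y$,
\begin{equation}\label{eq:stable}
P(L(x))\not\subseteq F\quad\Longrightarrow\quad P(O)\not\subseteq F.
\end{equation}
Indeed, by minimality, $P(O\cap L(x))$ is either equal to $P(L(x))$ or infinite.

Two points $x,x'\in Y$ are \emph{linked} if $x'\in L(x)$ or $x\in L(x')$. The
patterns of linked points are comparable under inclusion.

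\begin{definition}[Cluster]
A \emph{cluster} is a non-empty set $A\subseteq Y$ of diameter at most $r/10$,
any two points of which are joined by a finite path of links inside $A$. Two
clusters are \emph{close} if the distance between them is at most $r/10$.
\end{definition}

The union of two close clusters has diameter at most $3r/10$, so Lemma
\ref{lem:triple} applies within it. We attach two sets to a cluster $A$.
\begin{itemize}
\item $S(A)$ is the set of \emph{sources} of $A$, that is, of those $v\in N$ for
which $\{v\}$ is the pattern of a point of $A$.
\item $\Pi(A)$ is the set of pairs $\{a,b\}$ such that, for some $c$ with
$a<b<c$, both $\{a,b\}$ and $\{a,b,c\}$ are patterns of points of $A$.
\end{itemize}

\begin{definition}[Bad cluster]
A cluster $A$ is of \emph{type I} if $\sharp S(A)\geq n+1$. It is of
\emph{type II} if $\Pi(A)$ is non-empty and its members have no common element.
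Clusters of these two types are \emph{bad}. All other clusters are \emph{good}.
\end{definition}

\begin{lemma}\label{lem:close}
Let $A$ and $A'$ be close clusters, possibly equal.
\begin{enumerate}[(i)]
\item If $A$ is of type I, $x\in A'$ and $\sharp P(x)=3$, then $T(x)=S(A)$.
\item If $A$ is of type I, then $A'$ is not of type II.
\item If both are of type II, then $\Pi(A)=\Pi(A')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma \ref{lem:triple} gives $S(A)\subseteq T(x)$, and $T(x)$ has only $n+1$
elements.

(ii) By (i), every pattern of size three in $A'$ consists of the three smallest
elements of $S(A)$. So $\Pi(A')$ has at most one member.

(iii) Let $\{a,b\}$ and $\{a',b'\}$ belong to $\Pi(A)\cup\Pi(A')$, with $a<b$,
$a'<b'$ and $b\leq b'$. Take $x\in A\cup A'$ with pattern $\{a',b',c'\}$, where
$c'>b'$. The pattern $\{a,b\}$ meets $T(x)$, and all elements of $T(x)$ other
than $a',b'$ exceed $b$. Hence the two pairs intersect. A family of pairwise
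intersecting pairs with no common element consists of the three sides of a
triangle. This applies to $\Pi(A)$, to $\Pi(A')$ and to their union, so the
three families coincide.
\end{proof}

\begin{lemma}\label{lem:exit}
Let $A$ be of type I and $v\in S(A)$. There is $x\in A$ such that $P(x)=\{v\}$
and $P(L(x))$ contains a source of $A$ other than $v$.
\end{lemma}

We call such a point $x$ an \emph{exit} of $A$ for $v$.

\begin{proof}
The cluster has at least two sources. Take a shortest path of links
$x_0,\ldots,x_l$ in $A$ with $P(x_0)=\{v\}$ and $P(x_l)=\{w\}$ for some
$w\neq v$. Since $\{v\}$ and $\{w\}$ are incomparable, $l\geq2$. By minimality,
the patterns of $x_1,\ldots,x_{l-1}$ have size two or three. In particular
$x_0\notin L(x_1)$, so $x_1\in L(x_0)$. It is enough to show that
$P(x_1)\subseteq S(A)$.

If all these patterns have size two, then they are equal, and
$P(x_1)=\{v,w\}$. Otherwise let $x_i$ be the first point with a pattern of size
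three. Then $P(x_1)\subseteq P(x_i)\subseteq T(x_i)=S(A)$ by Lemma
\ref{lem:close}(i).
\end{proof}

A \emph{bad chain} is a finite sequence of bad clusters, each close to the
next. The following lemma is the key step. Its proof shows that a suitable ball
which meets one cluster of type I is forced to meet the next one.

\begin{lemma}[Bad chains are bounded]\label{lem:chain}
For every bad chain $A_1,\ldots,A_l$ there is $v_0\in N$ such that each $A_i$
meets $B(v_0,2r)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:close}(ii), the clusters are all of type I or all of type II.
In the second case the families $\Pi(A_i)$ coincide, and we take for $v_0$ any
element of one of their pairs.

Suppose that all are of type I. Let $v_0$ be the least element of
$\bigcup_iS(A_i)$, and fix $i$. If $v_0\in S(A_i)$, we are done. Otherwise,
reversing the chain if needed, we find $j<i$ such that $v_0\in S(A_j)$ and
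$v_0\notin S(A_t)$ for $j<t\leq i$. Choose $z\in A_j$ with $P(z)=\{v_0\}$.
We claim that
\[ B(z,r)\text{ contains an exit of }A_t\qquad(j<t\leq i). \]
As $\rho(z,v_0)<r$, the case $t=i$ proves the lemma.

The claim holds for $t=j+1$, because $A_{j+1}\subseteq B(z,r)$. Let $j<t<i$, and
let $x\in B(z,r)$ be an exit of $A_t$ for a source $v$. Since $v_0$ is not a
source of $A_t$, we have $v>v_0$ and $P(L(x))\not\subseteq\{v,v_0\}$. The set
\[ O=B(z,r)\cap B(v,r)\cap B(x,r/2) \]
is an open neighborhood of $x$. By \eqref{eq:stable}, there is $x'\in O\cap Y$
whose pattern contains $v$ and some $w\notin\{v,v_0\}$. By Lemma
\ref{lem:above}, there is $x^*\in O$ whose pattern contains $v$, $w$ and $k$
further elements greater than $\lambda(x')$. None of these is $v_0$, since
$\lambda(x')\geq v>v_0$. As $k+2\geq n$, we can choose
\[ \tau\subseteq P(x^*)\setminus\{v_0\},\qquad\sharp\tau=n. \]

The cluster $A_{t+1}$ has at least $n+1$ sources, so one of them is outside
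$\tau$. Let $y$ be an exit of $A_{t+1}$ for that source. The patterns of $y$ and
$z$ both miss $\tau$, so these points are at distance at least $r$ from every
point of $\tau$. Moreover, $B(x^*,r)$ contains $\tau$, $z$ and $y$, the last
because $\rho(x^*,y)<r/2+3r/10$. Condition $(G_r)$ now forces $\rho(z,y)<r$,
which is the claim for $t+1$.
\end{proof}

\begin{corollary}\label{cor:wall}
For every $F\subseteq\Omega$ there is a set $E\supseteq F$, all of whose points
are within distance $5r$ of $F$, such that no bad cluster meets
\[ \{x:0<\rho(x,E)<r/10\}. \]
\end{corollary}

\begin{proof}
Let $E$ be the union of $F$ and of all members of the bad chains whose first
member is at distance at most $r/10$ from $F$. By Lemma \ref{lem:chain}, the
union of a bad chain has diameter at most $4r+r/5$. This gives the first
assertion. If a bad cluster contains a point $x$ with $\rho(x,E)<r/10$, then it
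starts or prolongs one of these chains. So it is contained in $E$, and
$\rho(x,E)=0$.
\end{proof}

\section{Labeling the good clusters}

Suppose that a cluster $A$ has no sources, so that its patterns have size two or
three. If $\lambda$ differs at two linked points of $A$, then their patterns are
\begin{equation}\label{eq:jump}
\{a,b\}\ \text{ and }\ \{a,b,c\},\qquad a<b<c,
\end{equation}
and $\{a,b\}\in\Pi(A)$. Hence $\lambda$ is constant on $A$ if and only if
$\Pi(A)=\emptyset$. We define the \emph{label} of a good cluster by
\[
\kappa(A)=
\begin{cases}
\text{the value of $\lambda$ on $A$}&\text{if }S(A)=\emptyset,\ \Pi(A)=\emptyset,\\
\min\bigcap\Pi(A)&\text{if }S(A)=\emptyset,\ \Pi(A)\neq\emptyset,\\
\min S(A)&\text{if }S(A)\neq\emptyset.
\end{cases}
\]
In each case $\kappa(A)\in N$, and $A$ meets $B(\kappa(A),r)$.

\begin{lemma}\label{lem:labels}
An increasing sequence $A_1\subseteq\cdots\subseteq A_l$ of good clusters
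carries at most $n+1$ different labels.
\end{lemma}

\begin{proof}
The sets $S(A_i)$ and $\Pi(A_i)$ increase with $i$. So the three cases in the
definition of $\kappa$ divide the sequence into three consecutive groups, some
possibly empty. The first group carries at most one label. The labels of the
third group belong to $S(A_l)$, which has at most $n$ elements. This proves the
lemma if the second group is empty.

Otherwise let $A$ be the first cluster of the second group. Let $v$ be the label
of the first group, or any value of $\lambda$ on $A$ if that group is empty.
Since $\lambda$ is not constant on $A$, some link in $A$ has $\lambda=v$ at
exactly one end. Its patterns are as in \eqref{eq:jump}, with $v\in\{b,c\}$. Let
$x$ be the end with pattern $\{a,b,c\}$. The labels of the second group belong
to $\{a,b\}$. The labels of the third group are sources of $A_l$, so they belong
to $T(x)$ by Lemma \ref{lem:triple}. Thus all labels lie in $T(x)$, which has
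$n+1$ elements.
\end{proof}

\chapter{The Dimension Bound}\label{ch:main}

In this chapter, we first show how labels give open covers. We then combine the
labels from a sequence of scales to prove the main result. The division of the
space into layers follows the idea behind Kat\v etov's inequality
\cite{Katetov}.

\section{From labels to covers}

Suppose that each $x\in\Omega$ is given a neighborhood $O(x)$. A \emph{descent}
is a finite sequence $x_1,\ldots,x_l$ with $x_{i+1}\in O(x_i)$ for all $i<l$.

\begin{lemma}\label{lem:criterion}
Let $\mathcal W$ be an open cover of $\Omega$, and let $\ell$ be a function on
$\Omega$, each fiber of which lies in a member of $\mathcal W$. If $\ell$ takes
at most $d+1$ values on every descent, then $\mathcal W$ has an open refinement
of multiplicity at most $d+1$.
\end{lemma}

\begin{proof}
For each value $\alpha$, choose $W_\alpha\in\mathcal W$ containing
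$\ell^{-1}(\alpha)$. Choose $e(x)>0$ with
$B(x,2e(x))\subseteq O(x)\cap W_{\ell(x)}$. The open sets
$U_\alpha=\bigcup_{\ell(x)=\alpha}B(x,e(x))$ cover $\Omega$ and refine
$\mathcal W$. If $d+2$ of them had a common point, then so would $d+2$ balls
$B(x_i,e(x_i))$ with different values $\ell(x_i)$. Number them by decreasing
radius. Then $\rho(x_i,x_{i+1})<2e(x_i)$, so the centers form a descent, which
is a contradiction.
\end{proof}

\section{The main theorem}

\begin{theorem}\label{thm:main}
Let $n\geq1$, and let $(\Omega,\rho)$ be a metric space in which $(G_r)$ holds
for arbitrarily small $r>0$. Then
\[ \dim\Omega\leq\max\{n,\,2n-2\}. \]
In particular, every metric space of de Groot dimension at most $2$ has covering
dimension at most $2$.
\end{theorem}

\begin{proof}
The bound equals $n+k$. Let $\mathcal W$ be an open cover of $\Omega$. We verify
the hypothesis of Lemma \ref{lem:criterion} with $d=n+k$. The function
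\[
f(x)=\sup\{t\leq1:B(x,t)\text{ lies in a member of }\mathcal W\}
\]
is positive and $1$-Lipschitz. A set that contains $x$ and has diameter less
than $f(x)$ lies in a member of $\mathcal W$.

Choose decreasing sequences $(r_j)_{j\geq1}$ and $(\eps_j)_{j\geq1}$ such that
$(G_{r_j})$ and $(G_{\eps_j})$ hold, $r_{j+1}\leq r_j/2$ and
$\eps_j\leq r_j/100$. We apply Chapter \ref{ch:labels} at each radius $r_j$, and
write $\lambda_j,Y_j,L_j,\kappa_j$ for the resulting objects.

\medskip\noindent\emph{Step 1: layers.}
Let $E_j$ be given by Corollary \ref{cor:wall} for the radius $r_j$ and the set
$\{f\geq100r_j\}$. Put $H_0=\emptyset$ and
\[ H_j=\{x:\rho(x,E_j)\leq r_j/20\}, \]
with $\rho(x,\emptyset)=\infty$. Then $f>94r_j$ on $H_j$, and $f<100r_j$ outside
$H_j$. So the sets $H_j$ increase to $\Omega$.

Let $V_j$ be a maximal $\eps_j$-separated subset of $H_j\setminus H_{j-1}$. For
$v\in V_j$ put $B_v=B(v,\eps_j)$, and for $x\in\Omega$ put
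\[ Q(x)=\Big\{v\in\bigcup_jV_j:x\in B_v\Big\}. \]
The set $Q(x)$ is non-empty, and by $(G_{\eps_j})$ it has at most $n+1$ elements
in each $V_j$.

If $v\in V_j$, then $f>93r_j$ on $B_v$. If $v'\in V_{j'}$ with $j'\geq j+2$,
then $v'\notin H_{j+1}$, so $f<51r_j$ on $B_{v'}$. Therefore
\begin{equation}\label{eq:far}
\rho(B_v,B_{v'})\geq42r_j\qquad(v\in V_j,\ v'\in V_{j'},\ j'\geq j+2).
\end{equation}
In particular, $Q(x)$ lies in the union of two consecutive sets $V_j$, and is
finite.

\medskip\noindent\emph{Step 2: overlaps.}
Call $z$ \emph{$j$-mixed} if $Q(z)$ meets both $V_j$ and $V_{j+1}$. Let
$M_j\subseteq V_j\cup V_{j+1}$ be the union of the sets $Q(z)$ over all
$j$-mixed points. The sets $M_j$ are pairwise disjoint. Indeed, by
\eqref{eq:far}, a ball $B_v$ with $v\in V_{j+1}$ cannot meet both a ball
centered in $V_j$ and a ball centered in $V_{j+2}$.

Call $x$ a \emph{$j$-point} if $Q(x)\subseteq M_j$. This holds for at most one
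$j$, and every $j$-mixed point is a $j$-point. A $j$-mixed point is within
$\eps_j$ of both $H_j$ and its complement. A $j$-point $x$ is within $2\eps_j$
of a $j$-mixed point. Hence
\[ |\rho(x,E_j)-r_j/20|\leq3\eps_j<r_j/20. \]
By Corollary \ref{cor:wall}, no bad cluster at radius $r_j$ contains a
$j$-point.

For a $j$-point $x\in Y_j$, let $A(x)$ be the set of points that can be joined
to $x$ by a path of links, at radius $r_j$, inside
\[ Y_j\cap\bigcup_{v\in Q(x)}B_v. \]
Its diameter is at most $4\eps_j<r_j/10$. So $A(x)$ is a good cluster.

\medskip\noindent\emph{Step 3: the labels.} Define
\[
\ell(x)=
\begin{cases}
(j,\kappa_j(A(x)))&\text{if $x$ is a $j$-point and }x\in Y_j,\\
(j,\lambda_j(x))&\text{if $x$ is a $j$-point and }x\notin Y_j,\\
Q(x)&\text{if $x$ is not a $j$-point for any $j$.}
\end{cases}
\]
The fiber of a value $(j,v)$ lies in $B(v,2r_j)$, and $f>93r_j-2\eps_j$ on it.
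The fiber of a value $Q(x)$ lies in one ball $B_v$, say with $v\in V_j$, and
$f>93r_j$ on it. So every fiber lies in a member of $\mathcal W$.

Choose the neighborhood $O(x)$ inside $\bigcap_{v\in Q(x)}B_v$. If $x$ is a
$j$-point, impose also the following conditions, where depth and the sets
$\Omega_i$ refer to the radius $r_j$.
\begin{itemize}
\item If $x$ has depth $i<k$, then $O(x)$ misses $\Omega_{i+1}$, and $\lambda_j$
is constant on $O(x)\cap\Omega_i$.
\item If $x\in Y_j$, then $O(x)\cap Y_j\subseteq L_j(x)$.
\end{itemize}
Let $x'\in O(x)$. Then $Q(x)\subseteq Q(x')$. If both are $j$-points, we also
have:
\begin{enumerate}[(a)]
\item the depth of $x'$ is at most the depth of $x$;
\item if they have the same depth $i<k$, then $\ell(x)=\ell(x')$;
\item if both lie in $Y_j$, then they are linked, so $A(x)\subseteq A(x')$, with
equality when $Q(x)=Q(x')$.
\end{enumerate}

\medskip\noindent\emph{Step 4: counting.}
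Let $x_1,\ldots,x_l$ be a descent. Then
$Q(x_1)\subseteq\cdots\subseteq Q(x_l)$. Its $j$-points therefore form an
initial segment, possibly empty, with one value of $j$. Along this segment the
depth does not increase, by (a).

Suppose first that $Q(x_l)$ lies in a single set $V_{j'}$. Then
$\sharp Q(x_l)\leq n+1$, so $Q$ changes at most $n$ times along the descent. The
depth changes at most $k$ times along the initial segment. By (b), (c) and the
definition of $\ell$, the label can change only at one of these steps. So there
are at most $n+k+1$ labels.

Otherwise $x_l$ is $j$-mixed for some $j$, and all points of the descent are
$j$-points. Those in $Y_j$ come first. By (c), they give an increasing sequence
of good clusters, which carries at most $n+1$ labels by Lemma \ref{lem:labels}.
By (b), each of the $k$ smaller depths adds at most one label. Again there are
at most $n+k+1$ labels, and Lemma \ref{lem:criterion} completes the proof.
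\end{proof}

\chapter{Sharpness of the Bound}\label{ch:ex}

In this chapter, we show that Theorem \ref{thm:main} is exact for $n=3$ and
asymptotically sharp. As in Sitnikov's example \cite{Sitnikov}, the space is a
cube with countably many disjoint compact sets removed. The metric is built from
relations indexed by dyadic numbers, as in classical metrization arguments such
as \cite{Nagata}. The saving comes from controlling only pairs of nearby points.
A similar effect appears in the cover of the plane by two trees \cite{BKT}.

Fix $n\geq3$. Let $q=\lceil2\sqrt{n+3}\,\rceil$, $a=\lfloor q/2\rfloor$ and
$b=\lceil q/2\rceil$. Then $a,b\geq2$, $ab\geq n+3$ and $a+b=q\leq n+2$. Put
\[ p=n+3-b,\qquad D=2n+4-a-b,\qquad I=[0,1]^D. \]
We shall use
\begin{equation}\label{eq:param}
a<p\leq n+1,\qquad D-(p+1-a)=n,\qquad p+a(n+2-p)\geq D+2.
\end{equation}
For $n=3$ the values are $a=2$, $p=3$ and $D=5$.

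\section{Admissible relations}

An \emph{entourage} is a symmetric open subset of $I\times I$ containing the
diagonal. Each entourage contains $\Delta_\eps=\{(x,y):|x-y|<\eps\}$ for some
$\eps>0$. For a finite indexed family $\U$ of open subsets of $I$, write
\[
[\U]=\bigcup_{U\in\U}U\times U,\qquad \U(y)=\{U\in\U:y\in U\}.
\]

\begin{definition}[Admissible entourage]
Let $E\subseteq I$ be compact. An entourage $G$ is \emph{admissible off $E$} if
$G=[\U]\cup F$, where $\U$ covers $I\setminus E$, $F$ is an entourage, and the
following holds for each $z\notin E$. The \emph{list} at $z$, consisting of
\begin{itemize}
\item the singletons $\{U\}$ with $U\in\U$ and $z\in\overline U$, and
\item the sets $\U(y)$ with $y\notin E$ and $(z,y)\in F$,
\end{itemize}
does not contain $n+2$ pairwise disjoint sets.
\end{definition}

All sets on the list are non-empty.

\begin{lemma}\label{lem:star}
Let $G$ be admissible off $E$. If $z,y_1,\ldots,y_{n+2}\notin E$ and
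$(z,y_i)\in G$ for all $i$, then $(y_i,y_j)\in G$ for some $i\neq j$.
\end{lemma}

\begin{proof}
Each $\U(y_i)$ is on the list at $z$ or contains a singleton on that list. So two
of these sets intersect.
\end{proof}

\begin{lemma}\label{lem:basic}
For every $\eps>0$ there is an entourage contained in $\Delta_\eps$ that is
admissible off a compact set of dimension at most $n$.
\end{lemma}

\begin{proof}
Triangulate $I$ so that the stars of the vertices have diameter less than
$\eps$. Let $\xi_v$ be the barycentric coordinate of the vertex $v$. Let
$\xi_{[1]}\geq\xi_{[2]}\geq\cdots$ be these coordinates in decreasing order,
padded with zeros. Put
\[
U_v=\{\xi_v>(\xi_{[a]}+\xi_{[p+1]})/2\},\qquad E=\{\xi_{[a]}=\xi_{[p+1]}\}.
\]
The open set $U_v$ lies in the star of $v$. A point of $E$ either has fewer than
$a$ positive coordinates, or has $p+2-a$ equal positive coordinates. By
\eqref{eq:param}, $E$ lies in a finite union of convex polytopes of dimension at
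most $n$.

If $y\notin E$, then $y\in U_v$ whenever $\xi_v(y)\geq\xi_{[a]}(y)$. So the
family $\U=(U_v)$ covers $I\setminus E$. Let $\gamma=1/(2D+2)$. Take
$F=\Delta_\eta$, with $\eta<\eps$ so small that $|\xi_v(x)-\xi_v(y)|<\gamma$ for
all $v$ and all $(x,y)\in F$.

Fix $z\notin E$, and identify $U_v$ with $v$. The set $\sigma=\{v:\xi_v(z)>0\}$
has at most $D+1$ elements. If $z\in\overline{U_v}$, then
$\xi_v(z)>\xi_{[p+1]}(z)$. So there are at most $p$ such vertices, all in
$\sigma$. One of them is a vertex $v_0$ with
$\xi_{v_0}(z)=\xi_{[1]}(z)\geq2\gamma$.

Let $y\notin E$ and $(z,y)\in F$. If $\xi_{[a]}(y)\geq\gamma$, then $\U(y)$
contains $a$ elements of $\sigma$. Otherwise
$\xi_{v_0}(y)>\gamma>\xi_{[a]}(y)$, and $\U(y)$ contains $v_0$. Thus $n+2$
pairwise disjoint sets on the list would give $n+2$ pairwise disjoint subsets of
$\sigma$, at most $p$ of size one and the rest of size $a$. Then
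$\sharp\sigma\geq p+a(n+2-p)\geq D+2$, which is impossible.
\end{proof}

\begin{lemma}[Shrinking]\label{lem:shrink}
Let $G$ be admissible off $E$, let $E'$ be compact with $E\subseteq\inte E'$, and
let $K\subseteq G$ be compact. There is an entourage $G'$, admissible off $E'$,
with $K\subseteq G'\subseteq\overline{G'}\subseteq G$.
\end{lemma}

\begin{proof}
Write $G=[\U]\cup F$. For an open set $O$ in $I$ or $I\times I$, let $O^i$ be the
set of points at distance more than $1/i$ from its complement. Put
$\U^i=(U^i)_{U\in\U}$. By compactness there is $i_0$ such that $F'=F^{i_0}$
contains the diagonal, $\U^{i_0}$ covers $I\setminus\inte E'$, and
$K\subseteq[\U^{i_0}]\cup F'$. We show that $G'=[\U^i]\cup F'$ is admissible off
$E'$ for large $i$.

Otherwise, for infinitely many $i$, the list at some $z^i\notin E'$ contains
$n+2$ pairwise disjoint sets. They consist of some singletons and the sets
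$\U^i(y^i_1),\ldots,\U^i(y^i_m)$. Pass to a subsequence along which $m$ and the
indices of the singletons are fixed, $z^i\to z$ and $y^i_l\to y_l$. The limits
lie outside $E$, and $(z,y_l)\in\overline{F'}\subseteq F$. The singletons are on
the original list at $z$. If $y_l\in U$, then $y_l^i\in U^i$ for large $i$. So
these singletons and the sets $\U(y_l)$ are still pairwise disjoint. This
contradicts the admissibility of $G$.
\end{proof}

\begin{lemma}[Local refinement]\label{lem:refine}
Let $G$ be admissible off $E$, and let $E\subseteq C\subseteq W$ with $C$ compact
and $W$ open. For every $\eps>0$ there is an entourage $G'\subseteq G$,
admissible off a compact set $E'\subseteq W$ with $\dim E'\leq n$, such that
\begin{enumerate}[(i)]
\item $G'$ and $G$ agree on pairs of points outside $W$;
\item if $x\in C$ and $(x,y)\in G'$, then $|x-y|<\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
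Write $G=[\U]\cup F$. Take a continuous $h:I\to[0,6]$ with $h=0$ outside $W$ and
$h=6$ on $C$. The compact set $K=\{h\leq5\}$ misses $E$. So each of its points
lies in a member of $\U$, and in the closures of at most $n+1$ members. Choose
$\eta<\eps$ so small that
\begin{itemize}
\item $\Delta_\eta\subseteq F$, and $|h(x)-h(y)|<1/2$ for $(x,y)\in\Delta_\eta$;
\item each open $\eta$-ball centered in $K$ lies in a member of $\U$ and meets
the closures of at most $n+1$ members.
\end{itemize}
By Lemma \ref{lem:basic}, take $[\V]\cup F_0\subseteq\Delta_\eta$ admissible off
a compact set $E_0$ with $\dim E_0\leq n$. Assign to each $V\in\V$ that meets $K$
a member $\pi(V)\in\U$ containing it. Call the other members of $\V$
\emph{free}. Let $\U'$ consist of the free sets and the sets
\[ U'=(U\cap\{h<3\})\cup\bigcup_{\pi(V)=U}V,\qquad U\in\U. \]
Put
\[
F'=F_0\cup\big(F\cap\{h<1\}^2\big),\qquad G'=[\U']\cup F',\qquad
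E'=E_0\cap\{h\geq3\}.
\]
Then $\U'$ covers $I\setminus E'$. We have $U'\subseteq U$, and the two sets
agree on $\{h<3\}$. This gives $G'\subseteq G$ and (i). No set $U'$ meets $C$,
which gives (ii). It remains to examine the list at a point $z\notin E'$.

If $h(z)<2$, then all points $y$ with $(z,y)\in F'$ lie in $\{h<3\}$. After
identifying $U'$ with $U$, the new list is part of the old one.

If $2\leq h(z)\leq4$, then these points $y$ lie in the $\eta$-ball around $z$.
This ball meets no free set, and it meets the closures of at most $n+1$ sets
$U'$. So all sets on the list are non-empty subsets of one set of at most $n+1$
elements.

If $h(z)>4$, then these points $y$ satisfy $(z,y)\in F_0$ and lie in $\{h>3\}$,
where $E'$ agrees with $E_0$. Map $\V$ to $\U'$ by sending a free set to itself
and any other $V$ to $\pi(V)'$. Each set on the new list is the image of a set on
the list for $\V$ and $F_0$. Sets with disjoint images are disjoint.

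In each case the list does not contain $n+2$ pairwise disjoint sets.
\end{proof}

\begin{lemma}\label{lem:avoid}
Let $K\subseteq I$ be compact with $\dim K\leq n$. In Lemma \ref{lem:basic}, the
exceptional compact set can be chosen disjoint from $K$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:standard}(iii), cover $K$ by a finite family $\U$ of open
sets of diameter less than $\eps$ whose closures have multiplicity at most
$n+1$. For small $\eta<\eps$, each $\eta$-ball in $I$ meets at most $n+1$ of
these closures. So $[\U]\cup\Delta_\eta$ is admissible off
$E=I\setminus\bigcup\U$. Apply Lemma \ref{lem:refine} with $C=E$ and
$W=I\setminus K$.
\end{proof}

\section{The recursion}

Let $o$ be the center of $I$, and let
$\mathbb D_m=\{i2^{-m}:1\leq i\leq2^m\}$. We write $G\circ G'$ for the set of
pairs $(x,z)$ such that $(x,y)\in G$ and $(y,z)\in G'$ for some $y$.

\begin{lemma}\label{lem:recursion}
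For each $m\geq0$ there are entourages $G^m_t$, $t\in\mathbb D_m$, with
$G^m_1=I\times I$, and open sets $T^m_1,\ldots,T^m_m$ whose closures are pairwise
disjoint and miss $o$, such that the following holds. Put
$W^m_t=\bigcup\{T^m_j:j\leq m,\ 2^{-j}\geq t\}$. Then
\begin{enumerate}[(a)]
\item $G^m_t$ is admissible off a compact subset of $W^m_t$;
\item $\overline{G^m_s}\subseteq G^m_t$ for $s<t$;
\item $G^m_s\circ G^m_t\subseteq G^m_{s+t}$ if $s=2^{-j}$, $1\leq j\leq m$,
$t\in\mathbb D_j$ and $t<1$;
\item $G^m_s\subseteq\Delta_s$ if $s=2^{-j}$, $1\leq j\leq m$;
\item $\overline{T^{m+1}_j}\subseteq T^m_j$ and $G^{m+1}_t\subseteq G^m_t$, and
these two entourages agree on pairs of points outside $W^m_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m=0$, the entourage $I\times I$ is admissible off $\emptyset$, with
$\U=\{I\}$. Suppose that stage $m$ is given, and omit the superscript $m$. Put
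$\theta=2^{-m-1}$ and $\mathbb D'=\mathbb D_{m+1}\setminus\{\theta\}$. The
formula for $W_t$ makes sense for all $t\in\mathbb D'$, and $W_t$ grows as $t$
decreases.

\medskip\noindent\emph{Step 1: intermediate levels.}
If $t\in\mathbb D'\setminus\mathbb D_m$, then $t\pm\theta\in\mathbb D_m$ and
$W_t=W_{t+\theta}$. Lemma \ref{lem:shrink} gives $G_t$ with
$\overline{G_{t-\theta}}\subseteq G_t\subseteq\overline{G_t}\subseteq
G_{t+\theta}$, admissible off a compact subset of $W_t$. Now (a) and (b) hold on
all of $\mathbb D'$. Let $E_t\subseteq W_t$ be the exceptional sets.

\medskip\noindent\emph{Step 2: making the exceptional sets thin.}
Going down from $t=1$, choose compact sets $C_t$ and open sets $O_t$,
$t\in\mathbb D'$, with
\[
E_t\cup\bigcup_{u>t}\overline{O_u}\subseteq\inte C_t,\qquad
C_t\subseteq O_t\subseteq\overline{O_t}\subseteq W_t.
\]
Choose $\eta>0$ such that the $\eta$-neighborhood of $O_u$ lies in $C_t$ whenever
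$t<u$. Going down again, apply Lemma \ref{lem:refine} to $G_t$, $C_t$, $O_t$ and
a number $\eps_t<\eta$. We obtain $G'_t$, admissible off a compact set
$E'_t\subseteq O_t$ of dimension at most $n$. We choose $\eps_t$ so that
\[ \eps_t\leq\eps_u\quad\text{and}\quad\Delta_{2\eps_t}\subseteq G'_u
\qquad\text{for all }u>t. \]

Property (d) is inherited. For (b), let $s<t$ and $(x,y)\in\overline{G'_s}$. If
$x,y\notin O_t$, then $(x,y)$ belongs to $G_t$, hence to $G'_t$. If one of the
points lies in $O_t\subseteq\inte C_s$, then $|x-y|\leq\eps_s$, so again
$(x,y)\in G'_t$.

For (c) with $j\leq m$, let $(x,y)\in G'_s$ and $(y,z)\in G'_t$, and put
$u=s+t$. Note that $s\leq t<u$. If $x,z\notin O_u$, then $(x,z)$ belongs to
$G_u$, hence to $G'_u$. If $x\in O_u$, then $|x-y|<\eps_s$, so $y\in C_t$ and
$|y-z|<\eps_t$. If $z\in O_u$, then $|y-z|<\eps_t$, so $y\in C_s$ and
$|x-y|<\eps_s$. In both cases $|x-z|<2\eps_t$, and $(x,z)\in G'_u$.

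\medskip\noindent\emph{Step 3: the new lowest level.}
The compact set $K=\{o\}\cup\bigcup_{t\in\mathbb D'}E'_t$ has dimension at most
$n$. Lemma \ref{lem:avoid} gives $G'_\theta\subseteq\Delta_\eps$, admissible off
a compact set $E'_\theta$ disjoint from $K$. By (b) and compactness, we can take
$\eps<\theta$ so small that $\Delta_{2\eps}\subseteq G'_{2\theta}$ and
$\Delta_\eps\circ G'_t\subseteq G'_{t+\theta}$ for all $t<1$ in $\mathbb D'$.
Then the entourages $G^{m+1}_t=G'_t$ satisfy (b), (c) and (d).

\medskip\noindent\emph{Step 4: the open sets.}
The sets $K\cap T_j=K\cap\overline{T_j}$ for $j\leq m$, together with
$E'_\theta$, are pairwise disjoint compact sets that miss $o$. Choose open
neighborhoods $T^{m+1}_1,\ldots,T^{m+1}_{m+1}$ of them, in this order, whose
closures are pairwise disjoint and miss $o$, with
$\overline{T^{m+1}_j}\subseteq T_j$ for $j\leq m$. This gives (a) and (e).
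\end{proof}

\section{The examples}

\begin{theorem}\label{thm:example}
For every $n\geq3$ there is a complete separable metric space of de Groot
dimension at most $n$ and covering dimension at least
$2n+3-\lceil2\sqrt{n+3}\,\rceil$. This number is greater than $n$.
\end{theorem}

\begin{proof}
The number is $D-1=2n+3-q\geq n+1$. The compact sets
$Z_j=\bigcap_{m\geq j}\overline{T^m_j}$ are pairwise disjoint and miss $o$. Put
\[ X=I\setminus\bigcup_{j\geq1}Z_j. \]

\medskip\noindent\emph{The dimension.}
Suppose that $\dim X\leq D-2$, and let $J=(0,1)^D$. By Theorem \ref{thm:maz},
any two points of $J\setminus X$ lie in a continuum contained in
$\bigcup_jZ_j$. By Theorem \ref{thm:sier}, this continuum lies in a single
$Z_j$. Hence $J\setminus X\subseteq Z_j$ for one $j$. But then $X$ contains the
open neighborhood $J\setminus Z_j$ of $o$, and $\dim X=D$. This contradiction
shows that $\dim X\geq D-1$.

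\medskip\noindent\emph{The metric.}
For dyadic $t\in(0,1]$, let $G_t$ be the intersection of $X\times X$ with all the
entourages $G^m_t$. These relations increase with $t$ and satisfy (c) and (d) of
Lemma \ref{lem:recursion}. Define
\[ \delta(x,y)=\inf\{t:(x,y)\in G_t\},\qquad\rho=\delta^{1/4}. \]
The function $\delta$ is symmetric and at most $1$. By (d), it vanishes exactly
on the diagonal. We claim that
\begin{equation}\label{eq:quasi}
\delta(x,z)\leq\delta(y,z)+4\delta(x,y).
\end{equation}
We may assume that $2^{-j-1}\leq\delta(x,y)<2^{-j}$ with $j\geq1$. Let $t$ be the
least multiple of $2^{-j}$ greater than $\delta(y,z)$. Then
$\delta(x,z)\leq t+2^{-j}$, by (c) if $t<1$ and trivially otherwise. Since
$t+2^{-j}\leq\delta(y,z)+2^{1-j}$, we get \eqref{eq:quasi}.

For the triangle inequality, we may assume by symmetry that
$\rho(x,y)\leq\rho(y,z)$. Then
\[
\big(\rho(y,z)+\rho(x,y)\big)^4\geq\rho(y,z)^4+4\rho(y,z)^3\rho(x,y)
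\geq\delta(y,z)+4\delta(x,y)\geq\rho(x,z)^4.
\]
So $\rho$ is a metric.

\medskip\noindent\emph{The topology.}
Fix $t$ and $x\in X$. Only finitely many $j$ satisfy $2^{-j}\geq t$, so
$x\notin\overline{W^m_t}$ for all large $m$. By (e), $G_t$ agrees with $G^m_t$ on
pairs of points of $X\setminus W^m_t$. Hence $\{y:(x,y)\in G_t\}$ is a Euclidean
neighborhood of $x$ in $X$. Together with (d), this shows that $\rho$ induces the
Euclidean topology on $X$.

\medskip\noindent\emph{De Groot's inequality.}
Let $x,y_1,\ldots,y_{n+2}\in X$ and $t_0=\max_l\delta(x,y_l)$. We may assume that
$t_0<1$. For dyadic $t\in(t_0,1]$, take $m$ so large that $t\in\mathbb D_m$ and
all these points lie outside $W^m_t$. By Lemma \ref{lem:star}, some pair
$(y_i,y_j)$ with $i\neq j$ belongs to $G^m_t$, and so to $G_t$. Letting $t$
decrease to $t_0$ gives \eqref{eq:dG}.

Inequality \eqref{eq:dG} passes to the completion of $(X,\rho)$ by continuity.
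The completion is separable, and its dimension is at least $\dim X$.
\end{proof}

\section{Some remarks}

\begin{corollary}[Answer to de Groot's problem]\label{cor:answer}
For $n\leq2$, a metrizable space has covering dimension at most $n$ if and only
if it admits a compatible metric of de Groot dimension at most $n$. For every
$n\geq3$ this is false, even for complete separable metrics. Moreover,
\[ g(0)=0,\quad g(1)=1,\quad g(2)=2,\quad g(3)=4,\qquad
\lim_{n\to\infty}\frac{g(n)}n=2. \]
\end{corollary}

\begin{proof}
Theorem \ref{thm:NO} gives the ``only if'' direction, the inequality
$g(n)\geq n$, and the whole case $n=0$. The rest follows from Theorems
\ref{thm:main} and \ref{thm:example}.
\end{proof}

\begin{remark}
Suppose that Stone's lemma for moving windows, Proposition \ref{prop:stone}(ii),
holds with an integer constant $\beta$. If $\beta\leq3$, then the nearest
neighbor version holds with the same constant for some compatible metric. If
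$\beta\geq4$, the constant $2\beta-3$ can always be achieved. For $\beta=4$ there
is a space in which no compatible metric has a constant below $5$.\demo
\end{remark}

\chapter{Future Prospects}\label{ch:future}

Corollary \ref{cor:answer} decides de Groot's question for every $n$, but we have
not determined $g(n)$ for $n\geq4$. Two questions remain.
\begin{enumerate}[(I)]
\item Is $g(4)$ equal to $5$ or to $6$?
\item For $n\geq3$ we have $2\leq2n-g(n)\leq\lceil2\sqrt{n+3}\,\rceil-3$. Is
$2n-g(n)$ unbounded? One approach is to extend Lemmas \ref{lem:chain} and
\ref{lem:labels} to the sets $\Omega_{n-m}$ with $m\geq3$, where patterns can have
more than three elements.
\end{enumerate}

\appendix
\chapter{}
\section{Auxiliary notions and results}

A metric space has $\dim\Omega\leq d$ if every finite open cover has an open
refinement of multiplicity at most $d+1$. A \emph{continuum} is a compact
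connected metric space.

\begin{theorem}[\cite{Engelking95}]\label{thm:standard}
\begin{enumerate}[(i)]
\item In metric spaces, $\dim$ does not increase on passing to a subspace. A
finite union of closed sets of dimension at most $n$ has dimension at most $n$.
\item Every non-empty open subset of $\mathbb R^D$ has dimension $D$.
\item A compact subset of a metric space, of dimension at most $n$, can be
covered by finitely many open sets of arbitrarily small diameter whose closures
have multiplicity at most $n+1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Nagata--Ostrand theorem \cite{Nagata,Ostrand}]\label{thm:NO}
A metrizable space has covering dimension at most $n$ if and only if it admits a
compatible metric of Nagata dimension at most $n$.
\end{theorem}

\begin{theorem}[{Mazurkiewicz's theorem \cite[Section 1.8]{Engelking95}}]
\label{thm:maz}
Let $J\subseteq\mathbb R^D$ be open and connected, and let $A\subseteq J$ satisfy
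$\dim A\leq D-2$. Then any two points of $J\setminus A$ lie in a continuum
contained in $J\setminus A$.
\end{theorem}

\begin{theorem}[{Sierpi\'nski's theorem \cite[Section 6.1]{Engelking89}}]
\label{thm:sier}
If a continuum is the union of countably many pairwise disjoint closed sets, then
at most one of them is non-empty.
\end{theorem}

\end{document}
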